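\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Almost flat subsets of the nuclear norm sphere]{Almost flat subsets of the nuclear norm sphere, approximate polarization, and sharp Helly-type estimates}
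\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoheisel and Paquette proved that the segment between two points of the nuclear norm sphere in $\R^{n\times p}$, $n\geq p$, stays in the sphere exactly when the two points are simultaneously polarizable. We extend this to a stability theorem for arbitrary subsets of the sphere, assuming only that convex combinations of $k$ points at a time have norm at least $1-\eps$. For $2\leq k\leq p$ such a set is within $O((p\eps/k)^{1/4})$ of a simultaneously polarizable one. For $k>p$ it is within $O((k\eps/(k-p))^{1/2})$. Both exponents are optimal when $n\geq3$ and $p\geq2$, so the rate changes exactly at $k=p+1$. Of the three inequalities behind these bounds, two have the best possible numerical constant, and the third has a constant of optimal order in $k$ and $p$. We apply the results to approximate solutions of nuclear norm minimization problems.
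\end{abstract}

\maketitle

\section{Introduction}

\noindent
The standard convex approach to recovering a low rank matrix from linear measurements is to solve
\begin{equation}\label{eq:NNM}
\min_{X\in\R^{n\times p}}\|X\|_*\quad\text{s.t.}\quad \cA(X)=b,
\end{equation}
where $\cA$ is linear, $\|\cdot\|_*$ is the nuclear norm and, without loss of generality, $n\geq p$; see \cite{RFP}. Two distinct solutions span a segment in a sphere of the nuclear norm. Uniqueness is therefore governed by the convex subsets, or \emph{flats}, of that sphere.

Following Hoheisel and Paquette \cite{HP}, say that a matrix $U\in\R^{n\times p}$ with orthonormal columns \emph{polarizes} $X$ if $XU^T$ is symmetric positive semidefinite. Their main result \cite[Theorem 3.4]{HP} states that the nuclear norm is constant on a segment if and only if the endpoints have equal norm and are polarized by the same $U$. They deduce a uniqueness criterion for \eqref{eq:NNM}. Criteria in terms of radial cones, valid for more general objectives, were later given by He, Kan and Song \cite{HKS} and by Fadili, Nghia and Phan \cite{FNP}. The faces of unit balls of unitarily invariant norms had been described earlier by de S\'a \cite{Sa}.

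These results concern exact flatness. Here we ask how far a subset of the sphere can be from having a common polarization if it is only \emph{almost} flat, and if even this is known for only $k$ of its points at a time.

Several lines of work touch on this question. In any finite-dimensional normed space, a subset of the sphere whose whole convex hull is close to the sphere is close to a face, with a modulus depending on the space. This follows from the approximate hyperplane property \cite{AAGM,CKLM}. Li \cite{Li} estimates the distance from an approximate to the exact polar factor of one matrix. For rank-one matrices and $k=2$, our question becomes one about almost isometric point configurations, where the loss of a square root is well known \cite{ATV,AJP}. Finally, no-dimension theorems of Carath\'eodory and Helly type \cite{ABMT,Iv}, which cover Schatten classes, pass from $k$ points to all points. They incur an additive error, which persists as the set becomes flat.

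\subsection*{Contributions}
For a subset $\cF$ of the unit sphere, let $\delta_k$ be the largest loss of norm in a convex combination of $k$ points of $\cF$, and let $\delta=\sup_k\delta_k$. Let $\rho$ be the distance from $\cF$ to simultaneous polarizability (Definition~\ref{def:main}). Our main result, Theorem~\ref{th:main}, states that
\begin{align}
\delta\leq\rho&\leq2\sqrt\delta,\label{eq:A}\\
\delta^2&\leq 8\,\frac{p+k-2}{k-1}\,\delta_k &&(k\geq2),\label{eq:B}\\
\delta&\leq\Big(1+\frac{6\sqrt p}{\sqrt k-\sqrt p}\Big)\delta_k &&(k>p).\label{eq:C}
\end{align}
No constant depends on $n$, on the cardinality of $\cF$, or on the ranks and singular values of its elements. The theorem of Hoheisel and Paquette is the equivalence $\delta=0\Leftrightarrow\rho=0$ for sets with two elements.

Theorem~\ref{th:sharp} shows that the constants $2$ and $8$ cannot be lowered, and that \eqref{eq:C} is optimal up to the value of the number $6$. For $n\geq3$ it also shows that $\delta$ is bounded by a multiple of $\delta_k$ \emph{if and only if} $k\geq p+1$. Thus pairs decide exact flatness, but $p+1$ points are needed to measure a departure from it to the correct order. Together, the two theorems give, up to universal constants,
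\[
\sup\{\rho(\cF)\mid\delta_k(\cF)\leq\eps\}\asymp
\begin{cases}
\min\{1,(p\eps/k)^{1/4}\},&2\leq k\leq cp,\\
\min\{1,\eps^{1/2}\},&k\geq2p\geq4,
\end{cases}
\]
where $c>0$ is universal.

Inequality \eqref{eq:A} is elementary. The work lies in \eqref{eq:B}, \eqref{eq:C} and the examples. We prove \eqref{eq:B} by random sampling, in the spirit of Maurey's empirical method \cite{Pi}. Spectral sparsification \cite{BSS,CHS} would give a linear estimate once $k$ exceeds a multiple of $n+p$. To reach the threshold $p+1$ we delete matrices one at a time, an idea borrowed from subset selection for linear least squares \cite{AB,DW}. Since our least squares problem has a nonconvex constraint, the deletion needs a different potential function (Lemma~\ref{lem:delete1}).

\subsection*{Roadmap}
Section~\ref{sec:prelim} collects facts on the Procrustes problem and on frames. Section~\ref{sec:flat} proves the three inequalities and their optimality. Section~\ref{sec:NNM} gives two consequences for nuclear norm minimization, and Section~\ref{sec:final} lists what remains open.

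\subsection*{Notation}
We write $\ip XY=\tr(X^TY)$. The symbols $\|\cdot\|$ and $\|\cdot\|_{op}$ denote the Frobenius (or Euclidean) norm and the operator norm, and $\preceq$ is the semidefinite order. We put
\[
|X|\coloneqq(X^TX)^{1/2},\qquad \cV_{n,p}\coloneqq\{U\in\R^{n\times p}\mid U^TU=I\}.
\]
The unit sphere of the nuclear norm in $\R^{n\times p}$ is $\cS$, and $\dist$ is distance in the nuclear norm. The $e_i$ are standard unit vectors, and $\E$ is expectation. \emph{Weights} are nonnegative numbers with sum $1$.

\section{Preliminaries}\label{sec:prelim}

\noindent
Throughout, $n\geq p\geq1$. We use three standard facts \cite{Bh}: the nuclear and operator norms are dual to each other, every $X\in\R^{n\times p}$ can be written as $U|X|$ with $U\in\cV_{n,p}$, and the matrix square root is monotone with respect to $\preceq$.

\subsection*{The Procrustes problem}
For $L\in\R^{n\times N}$ and $R\in\R^{p\times N}$ put
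\begin{equation}\label{eq:d}
d(L,R)\coloneqq\min_{U\in\cV_{n,p}}\|L-UR\|^2=\|L\|^2+\|R\|^2-2\|LR^T\|_*.
\end{equation}
This is the squared Bures distance between the Gram matrices $G\coloneqq L^TL$ and $H\coloneqq R^TR$; see \cite{BJL}. Given an orthonormal basis $z_1,\dots,z_N$ of $\R^N$, we always write
\[
g_j\coloneqq\|Lz_j\|^2,\qquad h_j\coloneqq\|Rz_j\|^2.
\]
The next lemma is due in substance to Fuchs and Caves \cite{FC}. We include a proof because we need the assertion on $\ker R$.

\begin{lemma}\label{lem:FC}
For every orthonormal basis, $d(L,R)\geq\sum_j(\sqrt{g_j}-\sqrt{h_j})^2$. Equality holds for some basis that has $h_j=0$ for all $j>p$.
\end{lemma}
\begin{proof}
The inequality follows from $\|Lz_j-URz_j\|\geq|\sqrt{g_j}-\sqrt{h_j}|$. By \eqref{eq:d}, equality means $\sum_j\sqrt{g_jh_j}=\|LR^T\|_*$. Choose the last basis vectors to span $\ker R$. Restricting $L$ and $R$ to $(\ker R)^\perp$, which has dimension at most $p$, does not change $LR^T$. So we may assume $H\succ0$. The matrix
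\[
T\coloneqq H^{-1/2}(H^{1/2}GH^{1/2})^{1/2}H^{-1/2}\succeq0
\]
satisfies $THT=G$. In an orthonormal basis with $Tz_j=t_jz_j$ we thus have $g_j=t_j^2h_j$, and
\[
\sum_j\sqrt{g_jh_j}=\tr(TH)=\|LH^{1/2}\|_*=\|LR^T\|_*.\qedhere
\]
\end{proof}

\noindent
We call a basis as in the second assertion \emph{optimal}.

By the singular value decomposition, any $X_i\in\cS$ has a factorization
\begin{equation}\label{eq:fact}
X_i=L_iR_i^T,\qquad L_i\in\R^{n\times p},\quad R_i\in\R^{p\times p},\quad \|L_i\|=\|R_i\|=1.
\end{equation}
For $\alpha_1,\dots,\alpha_m\geq0$, formula \eqref{eq:d} then gives
\begin{equation}\label{eq:link}
d\big([\sqrt{\alpha_1}L_1\cdots\sqrt{\alpha_m}L_m],[\sqrt{\alpha_1}R_1\cdots\sqrt{\alpha_m}R_m]\big)
=2\sum_i\alpha_i-2\Big\|\sum_i\alpha_iX_i\Big\|_*.
\end{equation}

\subsection*{Tools from frame theory}
The following facts are needed only for the examples. For vectors $v_1,\dots,v_m\in\R^p$ and $J\subset\{1,\dots,m\}$, let $V_J$ be the matrix with columns $v_i$, $i\in J$.

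Orthonormal bases of $\R^p$ are \emph{mutually unbiased} if vectors from different bases have inner product $\pm p^{-1/2}$. If $p=4^j$ with $j\geq1$, then $\R^p$ has $p/2+1$ such bases \cite{CCKS}.

We also use the restricted isometry theorem \cite[Theorem 9.2]{FR} in this form. There is a universal $C_0$ such that, if $v_1,\dots,v_m$ are independent and uniform on $\{\pm p^{-1/2}\}^p$ and $p\geq C_0\,q\ln(em/q)$, then with probability at least $1/2$ we have $\|V_J^TV_J-I\|_{op}\leq1/3$ whenever $|J|\leq q$.

\begin{lemma}\label{lem:frame}
There is a universal $c_0\in(0,1]$ with the following property. For every $p$ there are unit vectors $v_1,\dots,v_{4p}\in\R^p$, any $p$ of them linearly independent, such that for $1\leq|J|\leq q\coloneqq\lceil c_0p\rceil$,
\[
\|V_J^TV_J-I\|_{op}\leq\frac12,\qquad
\|V_J^TV_J-I\|^2\leq\frac{16\,|J|\,(|J|+2\ln(4p))}{p}.
\]
Moreover, $\sum_ix_iv_i=0$ implies $\|x\|\leq(1+\sqrt3)\|x\|_1/\sqrt q$.
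\end{lemma}
\begin{proof}
If $q=1$, the displayed estimates hold for any unit vectors. Otherwise $q\leq2c_0p$, and for small $c_0$ the restricted isometry theorem applies to $4p$ random sign vectors.

Fix $J=\{j_1<\dots<j_r\}$ and let $B_a\coloneqq[v_{j_1}\cdots v_{j_{a-1}}]$. Put $y_a\coloneqq\|B_a^Tv_{j_a}\|^2$ if $\|B_a\|_{op}^2\leq2$, and $y_a\coloneqq0$ otherwise. Let $\xi\in\R^{a-1}$ be an independent standard Gaussian vector. Conditionally on $B_a$ with $\|B_a\|_{op}^2\leq2$,
\[
\E\, e^{py_a/8}=\E\, e^{\ip{B_a\xi}{\sqrt p\,v_{j_a}}/2}\leq\E\, e^{\|B_a\xi\|^2/8}\leq\E\, e^{\|\xi\|^2/4}=2^{(a-1)/2}.
\]
Successive conditioning gives $\E\exp(\frac p8\sum_ay_a)\leq e^{r^2}$. Hence $\frac p8\sum_ay_a<r^2+2r\ln(4p)$ except with probability at most $(4p)^{-2r}$. Summed over all $J$, these probabilities are at most $\sum_{r\geq1}(4p)^{-r}\leq1/3$. On the restricted isometry event, $\|V_J^TV_J-I\|^2=2\sum_ay_a$ for $|J|\leq q$. So some outcome satisfies both estimates strictly, and a small perturbation gives the linear independence.

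The last claim follows by the usual null space argument. Write $x=x^0+x^1+\cdots$, where $x^0$ contains the $q$ entries of largest modulus, $x^1$ the next $q$, and so on. Then $\sum_{l\geq1}\|x^l\|\leq\|x\|_1/\sqrt q$. The operator norm estimate gives $\sqrt{1/2}\,\|x^0\|\leq\sqrt{3/2}\,\sum_{l\geq1}\|x^l\|$, and the claim follows.
\end{proof}

\section{Almost flatness and approximate simultaneous polarizability}\label{sec:flat}

\noindent
If $U\in\cV_{n,p}$ polarizes $X$, then $XU^T=UX^T$, so $X=UP$ with $P=U^T(UX^T)U\succeq0$. The converse is clear. The points of $\cS$ polarized by $U$ therefore form the flat
\[
F_U\coloneqq\{UP\mid P\succeq0,\ \tr P=1\}.
\]

\begin{definition}[Defects]\label{def:main}
For a nonempty set $\cF\subset\cS$ and $k\geq1$, let
\begin{align*}
\delta_k(\cF)&\coloneqq\sup\Big\{1-\Big\|\sum_{i=1}^k\lambda_iX_i\Big\|_*\ \Big|\ X_i\in\cF,\ \lambda_i\geq0,\ \sum_i\lambda_i=1\Big\},\\
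\delta(\cF)&\coloneqq\sup_k\delta_k(\cF),\qquad
\rho(\cF)\coloneqq\min_{U\in\cV_{n,p}}\ \sup_{X\in\cF}\ \dist(X,F_U).
\end{align*}
We omit $\cF$ when it is clear from the context.
\end{definition}

\noindent
We start with the distance from one matrix to one flat.

\begin{lemma}\label{lem:dist}
Let $U\in\cV_{n,p}$.
\begin{itemize}
\item[(a)] For all $X\in\R^{n\times p}$ we have $\|X-U|X|\|_*^2\leq2\|X\|_*(\|X\|_*-\ip UX)$.
\item[(b)] For unit vectors $u,v$ we have $\dist(uv^T,F_U)=\|u-Uv\|$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $X=\sum_j\sigma_ju_jv_j^T$ be a singular value decomposition. Then $\|X-U|X|\|_*\leq\sum_j\sigma_j\|u_j-Uv_j\|$, while $\sum_j\sigma_j\|u_j-Uv_j\|^2=2(\|X\|_*-\ip UX)$. Apply the Cauchy--Schwarz inequality.
\smallskip

\noindent
(b) The point $Uvv^T\in F_U$ gives ``$\leq$''. Let $\theta\in[0,\pi]$ be the angle between $u$ and $w\coloneqq Uv$. Put $K\coloneqq(uw^T-wu^T)/\sin\theta$, or $K\coloneqq0$ if $\sin\theta=0$. Then $K$ is skew-symmetric, $\|K\|_{op}\leq1$ and $u^TKw=\sin\theta$. Hence $Y\coloneqq\cos\frac\theta2\,K-\sin\frac\theta2\,I$ satisfies $Y^TY\preceq I$. For $UP\in F_U$ we get
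\begin{align*}
\|uv^T-UP\|_*&\geq\ip{Y}{uw^T-UPU^T}\\
&=\cos\tfrac\theta2\sin\theta-\sin\tfrac\theta2\cos\theta+\sin\tfrac\theta2
=2\sin\tfrac\theta2=\|u-w\|.\qedhere
\end{align*}
\end{proof}

\noindent
A single $U$ can be chosen for an entire convex set.

\begin{proposition}[Approximate polarization]\label{prop:convex}
Let $\cC\subset\R^{n\times p}$ be nonempty and convex, and let $\nu\coloneqq\inf_{X\in\cC}\|X\|_*$. Then there is $U\in\cV_{n,p}$ such that
\[
\|X-U|X|\|_*^2\leq4\|X\|_*(\|X\|_*-\nu)\quad\forall X\in\cC.
\]
\end{proposition}
\begin{proof}
Separating $\cC$ from the open ball of radius $\nu$ gives $Y$ with $\|Y\|_{op}\leq1$ and $\ip YX\geq\nu$ on $\cC$; if $\nu=0$, take $Y=0$. Write $Y=U|Y|$. Then $2Y-U=U(2|Y|-I)$ has operator norm at most $1$. Hence $\ip UX\geq2\nu-\|X\|_*$ on $\cC$, and Lemma~\ref{lem:dist}(a) applies.
\end{proof}

\noindent
The next two lemmas compare a Procrustes problem with its subproblems. In both, $m\geq k>p$, and
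\[
L=[L_1\cdots L_m]\in\R^{n\times N},\qquad R=[R_1\cdots R_m]\in\R^{p\times N}
\]
are split in the same way into nonempty blocks of columns, of arbitrary widths. Let $L_J,R_J$ consist of the blocks with index in $J$, and put
\[
d_k(L,R)\coloneqq\max_{|J|=k}d(L_J,R_J).
\]
Deleting a column from a block, or deleting a whole block when $m>k$, cannot increase $d_k$. The first lemma is the one to use when $k$ is close to $p$.

\begin{lemma}\label{lem:delete1}
We have $d(L,R)\leq5\,\dfrac{m-p}{k-p}\,d_k(L,R)$.
\end{lemma}
\begin{proof}
Call a symmetric $N\times N$ matrix $S$ \emph{admissible} if $0\preceq S\preceq I$ and $\rank(I-S)\leq p$. These matrices form a compact set. For $\gamma>-1$, $\gamma\neq0$, put
\[
W\coloneqq S(I+\gamma S)^{-1},\qquad\phi(S)\coloneqq\gamma\tr(HW-GS),
\]
and let $\Phi_\gamma=\Phi_\gamma(L,R)$ be the maximum of $\phi$ over all admissible $S$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_j$ and $\zeta_j\coloneqq1+\gamma s_j>0$,
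\begin{equation}\label{eq:phi}
\phi(S)=\sum_j\big(g_j(1-\zeta_j)+h_j(1-\zeta_j^{-1})\big).
\end{equation}
The $j$-th term is at most $(\sqrt{g_j}-\sqrt{h_j})^2$, so $\Phi_\gamma\leq d(L,R)$ by Lemma~\ref{lem:FC}. In Steps 1--3 we prove
\begin{equation}\label{eq:claim}
\Phi_\gamma(L,R)\leq D\coloneqq\frac{m-p}{k-p}\,d_k(L,R).
\end{equation}
Fix a maximizer $S$ and set
\[
\Xi\coloneqq\gamma\big((1+\gamma)WHW-SGS\big).
\]
Multiplying $L_i$ and $R_i$ on the right by a common orthogonal matrix changes neither side of \eqref{eq:claim}. We may thus assume that each diagonal block of $S$ is a diagonal matrix.
\smallskip

\noindent
\underline{Step 1: $\tr\Xi=\Phi_\gamma$.}
In an eigenbasis of $S$, let $w_j\coloneqq s_j/\zeta_j$. The $j$-th terms of $\tr\Xi$ and $\phi(S)$ are
\[
\gamma\big((1+\gamma)h_jw_j^2-g_js_j^2\big)\quad\text{and}\quad\gamma(h_jw_j-g_js_j).
\]
They agree if $s_j\in\{0,1\}$. If $0<s_j<1$, small changes of $s_j$ keep $S$ admissible, so maximality forces $h_j=\zeta_j^2g_j$. Both terms then equal $\gamma^2g_js_j^2$.
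\smallskip

\noindent
\underline{Step 2: the cost of deleting columns.}
Let $A$ be a set of column indices within one block, and let $(L',R')$ arise by deleting these columns. If $S_{aa}=0$, then $Se_a=We_a=0$ and $\Xi_{aa}=0$. With the convention $0/0=0$, we claim that
\begin{equation}\label{eq:cost}
\Phi_\gamma(L',R')\geq\Phi_\gamma(L,R)-\sum_{a\in A}\frac{\Xi_{aa}}{S_{aa}}.
\end{equation}
Let $E$ have as columns the $e_a$ with $a\in A$ and $S_{aa}>0$. Then $E^TSE$ is diagonal and positive definite. Also $E^TWE\succ0$, since $W\succeq S/\max\{1,1+\gamma\}$. Form the Schur complements
\[
S'\coloneqq S-SE(E^TSE)^{-1}E^TS,\qquad W'\coloneqq W-WE(E^TWE)^{-1}E^TW,
\]
with $S'=S$ and $W'=W$ if $E$ is empty. Then $0\preceq S'\preceq S$, and the rows and columns of $S'$ indexed by $A$ vanish. If $x$ vanishes on $A$ and $Sx=x$, then $S'x=x$. Such vectors have codimension at most $p$ among those vanishing on $A$. So $S'$, with the indices in $A$ removed, is admissible for $(L',R')$.

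Next, $W'=S'(I+\gamma S')^{-1}$. To see this, suppose first that $S\succ0$. On $\ker E^T$, the inverses of $S'$ and $W'$ are the compressions of $S^{-1}$ and $W^{-1}=S^{-1}+\gamma I$, which gives the identity. The general case follows by applying this to $(1-t)S+tI$ and letting $t\downarrow0$.

The decrease of $\Phi_\gamma$ is therefore at most
\[
\gamma\tr\big((E^TWE)^{-1}E^TWHWE\big)-\gamma\tr\big((E^TSE)^{-1}E^TSGSE\big).
\]
We have $(1+\gamma)W\succeq S$ if $\gamma>0$, and $(1+\gamma)W\preceq S$ if $\gamma<0$. In both cases
\[
\gamma(E^TWE)^{-1}\preceq\gamma(1+\gamma)(E^TSE)^{-1}.
\]
Hence the decrease is at most $\tr((E^TSE)^{-1}E^T\Xi E)$, which is \eqref{eq:cost}.
\smallskip

\noindent
\underline{Step 3: induction on $N$.}
Inequality \eqref{eq:claim} is clear if $m=k$ or $\Phi_\gamma\leq0$, so assume $m>k$ and $\Phi_\gamma>0$. Suppose that a block with at least two columns contains an index $a$ with $\Xi_{aa}\leq0$. Deleting this column keeps $m$ fixed and, by \eqref{eq:cost}, does not decrease $\Phi_\gamma$. The induction hypothesis then gives \eqref{eq:claim}.

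Otherwise, let $A_i$ be the index set of block $i$, and put
\[
\mu_i\coloneqq\min_{a\in A_i}S_{aa},\qquad\beta_i\coloneqq\sum_{a\in A_i}\frac{\Xi_{aa}}{S_{aa}}.
\]
Then $\mu_i\beta_i\leq\sum_{a\in A_i}\Xi_{aa}$: this is an equality for blocks with one column, and in the other blocks every $\Xi_{aa}$ is positive. By Step 1, $\sum_i\mu_i\beta_i\leq\Phi_\gamma$. Moreover,
\[
\sum_i\mu_i\geq m-\tr(I-S)\geq m-p.
\]
So $\beta_i\leq\Phi_\gamma/(m-p)$ for some $i$. Delete this block. By \eqref{eq:cost} and the induction hypothesis,
\[
\frac{m-1-p}{m-p}\,\Phi_\gamma(L,R)\leq\Phi_\gamma(L',R')\leq\frac{m-1-p}{k-p}\,d_k(L,R).
\]
This proves \eqref{eq:claim}.
\smallskip

\noindent
\underline{Step 4: recovering $d(L,R)$.}
Take an optimal basis, and split $d(L,R)=\sum_j(\sqrt{g_j}-\sqrt{h_j})^2$ as $\Delta_0+\Delta_++\Delta_-$. Here $\Delta_0=\sum_{j>p}g_j$, while $\Delta_+$ and $\Delta_-$ collect the indices $j\leq p$ with $g_j>h_j$ and $g_j<h_j$, respectively. A matrix that is diagonal in this basis is admissible if $\zeta_j=1+\gamma$ for $j>p$ and $\zeta_j$ lies between $1$ and $1+\gamma$ for $j\leq p$. We make two such choices, with $\zeta_j=1$ for every $j\leq p$ not mentioned.

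For $\gamma<0$, take $\zeta_j=\max\{1+\gamma,\sqrt{h_j/g_j}\}$ on the indices of $\Delta_+$. Letting $\gamma\downarrow-1$ in \eqref{eq:phi} and \eqref{eq:claim} gives $\Delta_0+\Delta_+\leq D$.

For $\gamma=1$, take $\zeta_j=2\sqrt{h_j}/(\sqrt{g_j}+\sqrt{h_j})$ on the indices of $\Delta_-$. The corresponding term of \eqref{eq:phi} is
\[
(\sqrt{h_j}-\sqrt{g_j})^2\,\frac{\sqrt{h_j}+2\sqrt{g_j}}{2(\sqrt{h_j}+\sqrt{g_j})}\geq\frac12(\sqrt{h_j}-\sqrt{g_j})^2.
\]
Thus $\Delta_-/2-\Delta_0\leq D$. It follows that $\Delta_-\leq4D$, and so $d(L,R)\leq5D$.
\end{proof}

\noindent
The second lemma removes the factor $5$ when $k$ is much larger than $p$.

\begin{lemma}\label{lem:delete2}
With $s\coloneqq\sqrt{p/k}$ we have $d(L,R)\leq\dfrac{1+s}{(1-s)^2}\,\dfrac mk\,d_k(L,R)$.
\end{lemma}
\begin{proof}
Let $\hat L\coloneqq\left(\begin{smallmatrix}\sqrt{1-s^2}\,L\\ sR\end{smallmatrix}\right)$ and $\hat d\coloneqq d(\hat L,R)$. We claim that
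\begin{equation}\label{eq:compare}
(1-s)^2\,d(L,R)\leq\hat d\leq(1-s^2)\,d(L,R).
\end{equation}
For the upper bound, use the matrices $\left(\begin{smallmatrix}\sqrt{1-s^2}\,U\\ sI\end{smallmatrix}\right)\in\cV_{n+p,p}$ in \eqref{eq:d}. For the lower bound, apply Lemma~\ref{lem:FC} to $(\hat L,R)$ in an optimal basis for $(L,R)$, and note that for $(g,h)\neq(0,0)$,
\[
\big|\sqrt{(1-s^2)g+s^2h}-\sqrt h\big|=\frac{(1-s^2)|g-h|}{\sqrt{(1-s^2)g+s^2h}+\sqrt h}\geq(1-s)\big|\sqrt g-\sqrt h\big|.
\]

Now let $m>k$, and write $M\coloneqq\hat LR^T=U|M|$ with $U\in\cV_{n+p,p}$. Since $M^TM\succeq s^2(RR^T)^2$, we have $|M|\succeq sRR^T$. If $U+V\in\cV_{n+p,p}$, then $V^TV=-U^TV-V^TU$, and so
\[
\|\hat L-(U+V)R\|^2=\hat d-2\ip VM=\hat d+\tr(V|M|V^T)\geq\hat d+x^2,
\]
where $x\coloneqq\sqrt s\,\|VR\|$.

Let $P$ be the orthogonal projection onto $(\ker R)^\perp$, with diagonal blocks $P_{ii}$. Put $\ell_i\coloneqq\tr(P_{ii})/s$ and $r_i\coloneqq\|\hat L_i-UR_i\|$. From $VR=VRP$ we get $\|VR_i\|\leq\sqrt{\ell_i}\,x$. Hence, if $\ell_i<1$,
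\[
\sum_{j\neq i}\|\hat L_j-(U+V)R_j\|^2\geq\hat d+x^2-(r_i+\sqrt{\ell_i}\,x)^2\geq\hat d-\frac{r_i^2}{1-\ell_i}.
\]
We have $\sum_ir_i^2=\hat d$ and $\sum_{\ell_i<1}(1-\ell_i)\geq m-p/s=m-sk$. So deleting a suitable block leaves at least the fraction $\frac{m-1-sk}{m-sk}$ of $\hat d$. Repeating this until $k$ blocks remain yields $J$ with $|J|=k$ and
\[
d(\hat L_J,R_J)\geq\frac{k-sk}{m-sk}\,\hat d\geq(1-s)\frac km\,\hat d.
\]
Apply the upper bound in \eqref{eq:compare} to $(L_J,R_J)$ and the lower bound to $(L,R)$.
\end{proof}

\noindent
We can now prove the main result.

\begin{theorem}[Almost flat subsets of the nuclear norm sphere]\label{th:main}
Let $\cF\subset\cS$ be nonempty.
\begin{itemize}
\item[(a)] We have $\delta\leq\rho\leq2\sqrt\delta$. In fact, there is $U\in\cV_{n,p}$ with $\|X-U|X|\|_*\leq2\sqrt\delta$ for all $X\in\cF$.
\item[(b)] For every $k\geq2$,
\[
\delta^2\leq8\,\frac{p+k-2}{k-1}\,\delta_k.
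\]
\item[(c)] For every $k>p$,
\[
\delta\leq\Big(1+\frac{6\sqrt p}{\sqrt k-\sqrt p}\Big)\delta_k.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Proposition~\ref{prop:convex}, with $\cC=\conv\cF$ and $\nu=1-\delta$, gives the upper bounds. If $U$ attains $\rho$, then $\ip UX\geq1-\rho$ on $\cF$ and hence on $\conv\cF$. Thus $\delta\leq\rho$.
\smallskip

\noindent
(b) Fix $X_1,\dots,X_m\in\cF$, factorized as in \eqref{eq:fact}, and positive weights $\lambda_i$. Put $\eta\coloneqq1-\|\sum_i\lambda_iX_i\|_*$. Let $L$ and $R$ have the blocks $\sqrt{\lambda_i}L_i$ and $\sqrt{\lambda_i}R_i$, so that $\tr G=\tr H=1$. In an optimal basis, \eqref{eq:link} gives
\[
2\eta=\sum_j(\sqrt{g_j}-\sqrt{h_j})^2\leq\sum_j|g_j-h_j|=2\sum_{h_j>g_j}(h_j-g_j).
\]
The orthogonal projection $P$ onto the span of the $z_j$ with $h_j>g_j$ therefore satisfies
\[
\tr P\leq p,\qquad\tr((H-G)P)\geq\eta.
\]
Write its blocks as $P_{ij}=\sqrt{\lambda_i\lambda_j}\,K_{ij}$. The identity $P^2=P$ becomes
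\begin{equation}\label{eq:kernel}
\sum_j\lambda_jK_{ij}K_{jl}=K_{il}.
\end{equation}

Draw $i_1,\dots,i_k$ independently with distribution $\lambda$. Let $\tilde L\coloneqq[L_{i_1}\cdots L_{i_k}]$ and $\tilde R\coloneqq[R_{i_1}\cdots R_{i_k}]$, with Gram matrices $\tilde G$ and $\tilde H$. Let $T$ be the symmetric matrix with blocks $T_{ab}\coloneqq K_{i_ai_b}$ for $a\neq b$ and $T_{aa}\coloneqq0$. By \eqref{eq:link}, for each outcome there is $U\in\cV_{n,p}$ with $\|\tilde L-U\tilde R\|^2\leq2k\delta_k$. As $T$ is symmetric,
\[
\tr((\tilde H-\tilde G)T)=\ip{U\tilde R-\tilde L}{(U\tilde R+\tilde L)T}
\leq\big(4k\delta_k\tr((\tilde G+\tilde H)T^2)\big)^{1/2}.
\]
The left side has expectation $k(k-1)\tr((H-G)P)\geq k(k-1)\eta$. With $C_{ij}\coloneqq L_i^TL_j+R_i^TR_j$, the trace on the right is
\[
\sum_{b}\ \sum_{a\neq b}\ \sum_{c\neq b}\tr(C_{i_ci_a}K_{i_ai_b}K_{i_bi_c}).
\]
In each term, average first over $i_b$ using \eqref{eq:kernel}. Each of the $k(k-1)$ terms with $a=c$ has expectation $\sum_i\tr(C_{ii}P_{ii})\leq2p$, because $C_{ii}\preceq2I$. Each of the other $k(k-1)(k-2)$ terms has expectation $\tr((G+H)P)\leq2$. Jensen's inequality now yields
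\[
k^2(k-1)^2\eta^2\leq4k\delta_k\cdot2k(k-1)(p+k-2).
\]
Taking the supremum over all convex combinations proves (b).
\smallskip

\noindent
(c) Rational weights are dense and points may be repeated. So it suffices to bound $\eta\coloneqq1-\|\frac1m\sum_{i=1}^mX_i\|_*$ for $X_i\in\cF$ and $m\geq k$. Let $L$ and $R$ have the blocks $L_i$ and $R_i$ from \eqref{eq:fact}. By \eqref{eq:link}, $d(L,R)=2m\eta$ and $d_k(L,R)\leq2k\delta_k$. With $s=\sqrt{p/k}$, Lemmas~\ref{lem:delete1} and~\ref{lem:delete2} give
\[
\eta\leq\min\Big\{\frac5{1-s^2},\ \frac{1+s}{(1-s)^2}\Big\}\,\delta_k.
\]
The first entry is at most $1+6s/(1-s)$ for $s\geq1/2$. The second is at most $1+6s/(1-s)$ for $s\leq1/2$.
\end{proof}

\noindent
The approximants $U|X|$ in (a) have the same singular values as the matrices they replace, and hence the same rank. When the defects vanish, we obtain the following.

\begin{corollary}\label{cor:exact}
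For a nonempty set $\cF\subset\cS$ the following are equivalent:
\begin{itemize}
\item[(i)] $\conv\cF\subset\cS$.
\item[(ii)] Every segment with endpoints in $\cF$ lies in $\cS$.
\item[(iii)] One matrix $U\in\cV_{n,p}$ polarizes every element of $\cF$.
\end{itemize}
\end{corollary}
\begin{proof}
The three statements say that $\delta=0$, $\delta_2=0$ and $\rho=0$, respectively. Apply Theorem~\ref{th:main}(a) and (b).
\end{proof}

\noindent
For two points this is \cite[Theorem 3.4]{HP}, after scaling.

\subsection{Optimality of the estimates in Theorem~\ref{th:main}}

All our examples consist of matrices $uv^T$ with unit vectors $u,v$. For such a set and any $U\in\cV_{n,p}$, testing convex combinations against $U$ gives
\begin{equation}\label{eq:rankone}
\delta(\cF)\leq\tfrac12\sup_{uv^T\in\cF}\|u-Uv\|^2.
\end{equation}
In particular $\rho^2\geq2\delta$, by Lemma~\ref{lem:dist}(b). Adding zero rows or columns changes neither $\delta_k$ nor $\delta$, and we do so freely.

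Given unit vectors $v_1,\dots,v_m\in\R^p$ and $t\in(0,1]$, define
\begin{equation}\label{eq:lift}
u_i\coloneqq(\sqrt{1-t}\,v_i,\ \sqrt t\,e_i)\in\R^{p+m},\qquad\cF_t\coloneqq\{u_iv_i^T\mid i=1,\dots,m\}.
\end{equation}

\begin{lemma}\label{lem:lift}
The sets \eqref{eq:lift} have the following properties.
\begin{itemize}
\item[(a)] $\delta(\cF_t)\geq1-\sqrt{1-t+tp/m}\geq\frac t2(1-\frac pm)$.
\item[(b)] If $V_J^TV_J\succeq(1-\kappa)I$ with $0\leq\kappa<1$, and $\lambda_a$, $a\in J$, are positive weights, then
\[
1-\Big\|\sum_{a\in J}\lambda_au_av_a^T\Big\|_*\leq\frac{t^2}{4(1-\kappa)}\sum_{a\neq b}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}\ip{v_a}{v_b}^2,
\]
where the sum runs over ordered pairs in $J$.
\item[(c)] If $|\ip{v_a}{v_b}|\leq p^{-1/2}$ for all $a\neq b$, and $\kappa\coloneqq(k-1)/\sqrt p<1$, then
\[
\delta_k(\cF_t)\leq\frac{t^2(k-1)}{8p(1-\kappa)}.
\]
\end{itemize}
\end{lemma}
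\begin{proof}
(a) Let $M\coloneqq\frac1m\sum_iu_iv_i^T$ and $B\coloneqq\frac1m\sum_iv_iv_i^T$. Then $M^TM=(1-t)B^2+\frac tmB$. The eigenvalues $b_j$ of $B$ sum to $1$, so the Cauchy--Schwarz inequality gives
\[
\|M\|_*=\sum_{j=1}^p\sqrt{b_j}\,\sqrt{(1-t)b_j+t/m}\leq\sqrt{1-t+tp/m}.
\]

\noindent
(b) Let $L$ and $R$ have the columns $\sqrt{\lambda_a}u_a$ and $\sqrt{\lambda_a}v_a$, and let $\Lambda\coloneqq\diag(\lambda)$. The left side of the assertion equals $d(L,R)/2$. Both $H$ and $G=(1-t)H+t\Lambda$ dominate $(1-\kappa)\Lambda$. In an optimal basis, put $l_j\coloneqq z_j^T\Lambda z_j$ and $T\coloneqq\sum_jl_j^{-1}(g_j-h_j)z_jz_j^T$. Since $(\sqrt{g_j}+\sqrt{h_j})^2\geq4(1-\kappa)l_j$,
\begin{align*}
4(1-\kappa)\,d(L,R)&\leq\sum_j\frac{(g_j-h_j)^2}{l_j}=2\tr((G-H)T)-\tr(\Lambda T^2)\\
&=\sum_{a,b}\Big(2(G-H)_{ab}T_{ab}-\frac{\lambda_a+\lambda_b}2T_{ab}^2\Big)
\leq\sum_{a,b}\frac{2(G-H)_{ab}^2}{\lambda_a+\lambda_b}.
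\end{align*}
Finally, $G-H$ has zero diagonal and off-diagonal entries $-t\sqrt{\lambda_a\lambda_b}\ip{v_a}{v_b}$.
\smallskip

\noindent
(c) By Gershgorin's theorem, (b) applies whenever $|J|\leq k$. Now use
\[
\sum_{a\neq b}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}\leq\sum_{a\neq b}\frac{\lambda_a+\lambda_b}4\leq\frac{k-1}2.\qedhere
\]
\end{proof}

\begin{theorem}[Optimality]\label{th:sharp}
There are universal constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $p\geq2$ and $0\leq\eps\leq1/2$, then some $\cF\subset\cS$ has $\delta=\eps$ and $\rho=2\sqrt\eps$.
\item[(b)] For no $k\geq2$ can the number $8$ in Theorem~\ref{th:main}(b) be replaced by a smaller one that is independent of $n$ and $p$.
\item[(c)] If $2\leq k\leq cp$ and $\eps>0$, then some $\cF\subset\cS$ has $\delta_k\leq\eps$ and
\[
\rho^2\geq2\delta\geq c\min\{1,\sqrt{p\eps/k}\}.
\]
\item[(d)] If $n\geq3$ and $2\leq k\leq p$, then no estimate $\delta\leq K\delta_k^\alpha$ with $\alpha>1/2$ holds for all $\cF\subset\cS$, even if $K$ may depend on $n$ and $p$.
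\item[(e)] If $k>p$, $n\geq Ck$, and $\delta\leq K\delta_k$ for all $\cF\subset\cS$, then
\[
K\geq1+\frac{c\sqrt p}{\sqrt k-\sqrt p}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\cF$ consist of all matrices
\[
X_\pm(w)\coloneqq(\sqrt{1-\eps}\,e_1\pm\sqrt\eps\,w)(\sqrt{1-\eps}\,e_1\pm\sqrt\eps\,e_2)^T,
\]
where the two signs agree and $w\in\R^n$ is a unit vector orthogonal to $e_1$. They all have $(1,1)$ entry $1-\eps$, so $\delta\leq\eps$.

Given $U\in\cV_{n,p}$, let $y$ be the component of $Ue_2$ orthogonal to $e_1$. The rows of $U$ have norm at most $1$, so $\|y\|^2=1-U_{12}^2\geq U_{11}^2$. Choose $w$ with $\ip wy=-\|y\|$. Then
\[
\tfrac12\ip U{X_+(w)+X_-(w)}=(1-\eps)U_{11}-\eps\|y\|\leq1-2\eps.
\]
By Lemma~\ref{lem:dist}(b), one of these two matrices has distance at least $2\sqrt\eps$ from $F_U$. Hence $2\sqrt\eps\leq\rho\leq2\sqrt\delta\leq2\sqrt\eps$.
\smallskip

\noindent
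(b) Let $p=4^j$ and $t=1$, and use in \eqref{eq:lift} the vectors of $p/2+1$ mutually unbiased bases. As $j\to\infty$, Lemma~\ref{lem:lift} gives $\delta\to1$ and $\delta_k\leq(1+o(1))(k-1)/(8p)$.
\smallskip

\noindent
(c) After replacing $p$ by $\lfloor p/5\rfloor$, padding with zeros and adjusting $c$, it suffices to treat $n=5p$ and $2\leq k\leq c_0p$. For each $t\in(0,1]$ we exhibit a set of rank-one matrices with
\begin{equation}\label{eq:goal}
\delta\geq t/4,\qquad\delta_k\leq136\,t^2k/p.
\end{equation}
The choice $t=\min\{1,\sqrt{p\eps/(136k)}\}$ then proves (c).

If $k\leq\sqrt p/4$, let $p'\in(p/4,p]$ be a power of $4$, and use two mutually unbiased bases of $\R^{p'}$ in \eqref{eq:lift}. Parts (a) and (c) of Lemma~\ref{lem:lift}, in dimension $p'$ and with $\kappa\leq1/2$, give \eqref{eq:goal}.

If $k>\sqrt p/4$, use the vectors of Lemma~\ref{lem:frame}. Then $\delta\geq3t/8$. Since $2\ln(4p)\leq4\sqrt p\leq16k$, we have $\|V_J^TV_J-I\|^2\leq272\,|J|\,k/p$ whenever $|J|\leq k$. For weights on such a set $J$, put $J(\tau)\coloneqq\{a\in J\mid\lambda_a>\tau\}$. Then $\int_0^\infty|J(\tau)|\,d\tau=1$, and so
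\[
\sum_{a\neq b}\min\{\lambda_a,\lambda_b\}\ip{v_a}{v_b}^2=\int_0^\infty\|V_{J(\tau)}^TV_{J(\tau)}-I\|^2\,d\tau\leq\frac{272\,k}p.
\]
Lemma~\ref{lem:lift}(b) with $\kappa=1/2$ gives \eqref{eq:goal}.
\smallskip

\noindent
(d) Regard $\R^p$ as a subspace of $\R^n$. We choose a unit vector $e$ and a number $b$. For $i=1,\dots,p+1$ we choose unit vectors $w_i\perp e$, signs $a_i$ and weights $\lambda_i$.
\begin{itemize}
\item If $n>p$, let $e=e_{p+1}$ and $b=0$. Let the $w_i$ be the vertices of a regular simplex centered at $0$ in $\R^p$, with $a_i=1$ and $\lambda_i=1/(p+1)$.
\item If $n=p\geq3$, let $e=e_p$ and $b=1$. The first group, $w_1,\dots,w_{p-1}$, consists of the vertices of a regular simplex centered at $0$ in $\R^{p-2}$, with $a_i=1$ and $\lambda_i=1/(2p-2)$. The second group is $w_p=-w_{p+1}=e_{p-1}$, with $a_i=-1$ and $\lambda_i=1/4$.
\end{itemize}
For small $\theta>0$ let $\cF\coloneqq\{u_iv_i^T\}$, where
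\[
u_i\coloneqq\cos\theta\,w_i+a_i\sin\theta\,e\in\R^n,\qquad v_i\coloneqq\cos(b\theta)\,w_i+\sin(b\theta)\,e\in\R^p.
\]
In both cases $\sum_i\lambda_iw_i=\sum_i\lambda_ia_iw_i=0$ and $b\sum_i\lambda_ia_i=0$. Hence
\[
\sum_i\lambda_iu_iv_i^T=\cos\theta\cos(b\theta)\sum_i\lambda_iw_iw_i^T,
\]
and so $\delta\geq1-\cos\theta$.

Fix an index $j$. There are a sign $\tau$ and a vector $y\perp e$ with $\ip y{w_i}=\tau a_i-b$ for all $i\neq j$. In the first case this holds because these $w_i$ are linearly independent. In the second case take $\tau=-a_j$. The prescribed values then vanish on the group not containing $j$, the remaining vectors of the group containing $j$ are linearly independent, and the two groups are orthogonal.

The orthogonal matrix $\exp(\theta(ey^T-ye^T))$ maps $v_i$ to $w_i+\tau a_i\theta e+O(\theta^2)$ for $i\neq j$. If $\tau=-1$, follow it by the reflection in $e^\perp$. Restricting to $\R^p$ gives $U\in\cV_{n,p}$ with $\|u_i-Uv_i\|=O(\theta^2)$ for all $i\neq j$. Applying \eqref{eq:rankone} to each subset with $p$ elements yields $\delta_k\leq\delta_p=O(\theta^4)$. Now let $\theta\downarrow0$.
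\smallskip

\noindent
(e) Let $v_1,\dots,v_{4p}$ and $q$ be as in Lemma~\ref{lem:frame}. We derive two lower bounds for $K$. Both use matrices with at most $9k/c_0$ rows, so $C=9/c_0$ will do.

First let $p<k\leq4p$, and consider $\cF_t$ as $t\downarrow0$. Fix $J$ with $|J|=k$ and positive weights on $J$, and put $\Lambda\coloneqq\diag(\lambda)$. Let $y_1,\dots,y_{k-p}$ be an orthonormal basis of $\ker(V_J\Lambda^{1/2})$. Each $\Lambda^{1/2}y_l$ lies in $\ker V_J$ and has $\ell_1$-norm at most $1$. Linear least squares and Lemma~\ref{lem:frame} give
\[
\min_{A\in\R^{4p\times p}}\sum_{i\in J}\lambda_i\|e_i-Av_i\|^2=\sum_{l=1}^{k-p}\|\Lambda^{1/2}y_l\|^2\leq(1+\sqrt3)^2\,\frac{k-p}q.
\]
The left side is concave in $\lambda$, so the bound extends to all weights. Since $(1+\sqrt3)^2<8$, the minimax theorem provides one $A$ with $\|e_i-Av_i\|^2\leq8(k-p)/q$ for all $i\in J$. The matrix
\[
U\coloneqq\begin{pmatrix}I\\ \sqrt t\,A\end{pmatrix}(I+tA^TA)^{-1/2}\in\cV_{5p,p}
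\]
satisfies $\|u_i-Uv_i\|^2=t\|e_i-Av_i\|^2+o(t)$. By \eqref{eq:rankone}, $\delta_k\leq4t(k-p)/q+o(t)$, whereas $\delta\geq3t/8$. Therefore
\begin{equation}\label{eq:K1}
K\geq\frac{3c_0\,p}{32(k-p)}\qquad(p<k\leq4p).
\end{equation}

Next let $k>p$ be arbitrary, and put $r\coloneqq\lceil k/q\rceil\leq2k/q$. List each $v_i$ exactly $r$ times, and apply \eqref{eq:lift} to this list with $t=1$. Then $\delta\geq1-1/(2\sqrt r)$. Let $J$ be a set of $k\leq rq$ positions in the list, and let $x$ be a unit vector. Then $\sum_{i\in J}\ip{v_i}x^2$ is at most $r$ times the sum of the $q$ largest values of $\ip{v_i}x^2$ in the original list, hence at most $3r/2$. As the $u_i$ are orthonormal, $Y\coloneqq\sum_{i\in J}u_iv_i^T$ satisfies $\|Y\|_{op}^2\leq3r/2$ and $\ip Y{u_iv_i^T}=1$ for $i\in J$. Thus $\delta_k\leq1-\sqrt{2/(3r)}<\delta$. It follows that $K>1$ and
\begin{equation}\label{eq:K2}
K-1\geq(K-1)\delta_k\geq\delta-\delta_k\geq\frac{0.3}{\sqrt r}\geq\frac15\sqrt{\frac{c_0p}k}.
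\end{equation}

If $k-p\leq3c_0p/64$, then \eqref{eq:K1} gives $K\geq2$, so $K-1\geq K/2$. The claim follows from \eqref{eq:K1}, because $\sqrt p/(\sqrt k-\sqrt p)\leq3p/(k-p)$ in this range. Otherwise $1-\sqrt{p/k}$ is bounded below by a universal positive constant, and the claim follows from \eqref{eq:K2}.
\end{proof}

\section{Approximate solutions in nuclear norm minimization}\label{sec:NNM}

\noindent
The uniqueness criterion in \cite{HP} rests on the fact that any two solutions of \eqref{eq:NNM} are simultaneously polarizable. This extends to all approximate solutions at once, with no assumption on $\cA$.

\begin{corollary}
Let \eqref{eq:NNM} be feasible, with optimal value $\nu$. There is $U\in\cV_{n,p}$ such that, for every $\eps\geq0$ and every feasible $X$ with $\|X\|_*\leq\nu+\eps$,
\[
\|X-U|X|\|_*\leq2\sqrt{\eps(\nu+\eps)}.
\]
In particular, any two such matrices $X,X'$ satisfy
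\[
\|X-X'\|_*\leq\big\||X|-|X'|\big\|_*+4\sqrt{\eps(\nu+\eps)}.
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:convex} to the feasible set, and then use the triangle inequality.
\end{proof}

\noindent
Now consider minimizing the nuclear norm over $\conv\cF$, where $\cF\subset\cS$. Let $\nu=1-\delta$ be the optimal value, and let $\nu_k=1-\delta_k$ be the optimal value over combinations of $k$ points. Maurey's sampling argument, together with $\|\cdot\|_*\leq\sqrt p\,\|\cdot\|$, gives $\nu_k\leq\nu+\eps$ for $k\geq p/\eps^2$. With the same order of sparsity, the error can be multiplied by $1-\nu$.

\begin{corollary}
Let $0<\eps\leq1/2$. If $k\geq49p/\eps^2$, then
\[
\nu_k\leq\nu+\eps(1-\nu)
\]
for every $n\geq p$ and every nonempty $\cF\subset\cS$. Conversely, this conclusion forces $k\geq c'p/\eps^2$ for a universal $c'>0$.
\end{corollary}
\begin{proof}
The hypothesis gives $6\sqrt p/(\sqrt k-\sqrt p)\leq\eps$. By Theorem~\ref{th:main}(c), $\nu_k-\nu=\delta-\delta_k\leq\eps\delta_k\leq\eps\delta$. Conversely, the conclusion implies $\delta\leq(1+2\eps)\delta_k$. Since $\delta_1=0$, Theorem~\ref{th:sharp}(d) shows that $k>p$. Theorem~\ref{th:sharp}(e) then gives $c\sqrt{p/k}\leq2\eps$.
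\end{proof}

\section{Final remarks}\label{sec:final}

\noindent
We have shown that the description of flats by simultaneous polarization is stable for arbitrary subsets of the nuclear norm sphere, and that it can be tested on $k$ points at a time. For $n\geq3$ and $p\geq2$, the optimal exponent relating $\rho$ to $\delta_k$ is $1/4$ for $2\leq k\leq p$ and $1/2$ for $k>p$.

Two questions remain open. In the range $cp<k<2p$ we know the optimal exponent, but not the order of $\sup\{\rho\mid\delta_k\leq\eps\}$ jointly in $\eps$, $k$ and $p$. Also, the examples in Theorem~\ref{th:sharp}(e) need $n\geq Ck$, so for nearly square matrices the factor in Theorem~\ref{th:main}(c) may be smaller.

\begin{thebibliography}{99}

\bibitem{AAGM} M.~D. Acosta, R.~M. Aron, D. Garc\'ia and M. Maestre, \emph{The Bishop--Phelps--Bollob\'as theorem for operators}, J. Funct. Anal. 254 (2008).

\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N.~H. Mustafa and T. Terpai, \emph{Theorems of Carath\'eodory, Helly, and Tverberg without dimension}, arXiv:1806.08725.

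\bibitem{ATV} P. Alestalo, D.~A. Trotsenko and J. V\"ais\"al\"a, \emph{Isometric approximation}, Israel J. Math. 125 (2001).

\bibitem{AJP} E. Arias-Castro, A. Javanmard and B. Pelletier, \emph{Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning}, arXiv:1810.09569.

\bibitem{AB} H. Avron and C. Boutsidis, \emph{Faster subset selection for matrices and applications}, SIAM J. Matrix Anal. Appl. 34 (2013).

\bibitem{BSS} J. Batson, D.~A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BJL} R. Bhatia, T. Jain and Y. Lim, \emph{On the Bures--Wasserstein distance between positive definite matrices}, Expo. Math. 37 (2019).

\bibitem{CCKS} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor and J.~J. Seidel, \emph{$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets}, Proc. London Math. Soc. 75 (1997).

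\bibitem{CKLM} Y.~S. Choi, S.~K. Kim, H.~J. Lee and M. Mart\'in, \emph{On Banach spaces with the approximate hyperplane series property}, arXiv:1407.7848.

\bibitem{CHS} M.~K. de Carli Silva, N.~J.~A. Harvey and C.~M. Sato, \emph{Sparse sums of positive semidefinite matrices}, ACM Trans. Algorithms 12 (2016).

\bibitem{Sa} E.~M. de S\'a, \emph{Faces of the unit ball of a unitarily invariant norm}, Linear Algebra Appl. 197/198 (1994).

\bibitem{DW} M. Derezi\'nski and M.~K. Warmuth, \emph{Reverse iterative volume sampling for linear regression}, J. Mach. Learn. Res. 19 (2018).

\bibitem{FNP} J. Fadili, T.~T.~A. Nghia and D.~N. Phan, \emph{Solution uniqueness of convex optimization problems via the radial cone}, arXiv:2401.10346.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{FC} C.~A. Fuchs and C.~M. Caves, \emph{Mathematical techniques for quantum communication theory}, Open Syst. Inf. Dyn. 3 (1995).

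\bibitem{HKS} J. He, C. Kan and W. Song, \emph{On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view}, arXiv:2312.11168.

\bibitem{HP} T. Hoheisel and E. Paquette, \emph{Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization}, arXiv:2205.08442.

\bibitem{Iv} G. Ivanov, \emph{No-dimensional results of combinatorial convexity. Dimension strikes back}, arXiv:2602.20035.

\bibitem{Li} R.-C. Li, \emph{Approximations of extremal eigenspace and orthonormal polar factor}, arXiv:2601.04479.

\bibitem{Pi} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique.

\bibitem{RFP} B. Recht, M. Fazel and P.~A. Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. 52 (2010).

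\end{thebibliography}

\end{document}
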